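\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}
\def\one{\mathbf 1}
\def\I{\mathcal I}\def\T{\mathcal T}\def\K{\mathcal K}\def\B{\mathcal B}
\def\eps{\varepsilon}

\begin{document}
\title{Dividends paid in a fixed ratio and the cost of a linear barrier\\ for a two-dimensional insurance risk process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two profitable insurance companies share every claim of a compound Poisson process equally, earn different premiums, and pay dividends until one of them is ruined. In the barrier model of Czarna and Palmowski they pay at the same moments and in a fixed ratio, and the payments are triggered by a straight line. We ask what the best strategy with a fixed ratio is, and how much is lost by the ratio and by the line.

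For exponential claims, and a wider class of densities, we prove that one barrier is optimal for all initial reserves whenever the ratio and the model parameters satisfy explicit inequalities. Without a restriction of this kind there may be no optimal barrier, even for exponential claims.

For claims with a finite exponential moment we find the exact asymptotics, as the discount rate $q$ tends to zero, of the fraction of the unrestricted optimum that is lost. It is of order $\sqrt q$ for the best fixed ratio, of order $\sqrt{q\log(1/q)}$ for the best linear barrier strategy of Czarna--Palmowski type, and of order $\sqrt q\log(1/q)$ when the slope is prescribed. For the special reflections that they evaluate, with their claim and premium parameters, the loss tends to about $34\%$.
\end{abstract}

\section{Introduction}

The reserves of two companies linked by proportional reinsurance are described by
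\[
X(t)=(X_1(t),X_2(t))=u+ct-S(t)\one,\qquad S(t)=\sum_{i=1}^{N_t}U_i,\qquad \one=(1,1).
\]
Here $u\in Q=[0,\infty)^2$ is the vector of initial reserves, $c=(c_1,c_2)$ is the vector of premium rates, and $N$ is a Poisson process with intensity $\lambda$. The claims $U_i$ are positive, i.i.d.\ and independent of $N$. We assume throughout that
\[
c_1>c_2>m:=\lambda\E U_1 .
\]
A dividend strategy is a pair $(L_1,L_2)$ of nondecreasing right-continuous processes, adapted to the filtration of $S$, with $L_i(0-)=0$. The controlled reserves are $Y=X-(L_1,L_2)$ and the ruin time is $\sigma=\inf\{t\ge0:Y(t)\notin Q\}$. For a discount rate $q>0$ the value of the strategy is
\[
\E\int_{[0,\sigma)}e^{-qt}\,d(L_1+L_2)(t),
\]
and $V(u)$ denotes the supremum of all values.

For a single company, Gerber \cite{G} proved that a barrier strategy is optimal when claims are exponential. Loeffen \cite{Lo} extended this to completely monotone jump densities, and Miao \cite{Mi} to renewal arrivals with exponential claims. The ruin problem for $X$ was studied by Avram et al.\ \cite{APP}.

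Czarna and Palmowski \cite{CP} introduced dividends into this two-dimensional model. In their barrier scheme both companies pay at constant rates while $Y$ is on or above the line $x_2=b-ax_1$. They observed numerically that the best line changes with $u$. Liu and Cheung \cite{LC} saw the same effect when each company has its own constant barrier. Azcue et al.\ \cite{AMP} characterized $V$ as the smallest viscosity supersolution of a Hamilton--Jacobi--Bellman equation, and found that the strategy of \cite{CP} is not optimal. For other notions of joint ruin see Strietzel and Heinrich \cite{SH} and Albrecher et al.\ \cite{AAM}.

These later papers let the companies pay separately. The scheme of \cite{CP} makes two restrictions: every dividend is divided between the companies in the same ratio, and the trigger is a line. The first is natural for two branches that finance a common dividend by a fixed key. To our knowledge, the control problem with this restriction alone has not been studied, and the cost of neither restriction has been determined.

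Let $\delta=(\delta_1,\delta_2)$ with $\delta_i>0$ and $\delta_1+\delta_2=1$. A \emph{$\delta$-strategy} is one with $(L_1,L_2)=\delta L$ for a scalar process $L$. We write $V_\delta(u)$ for the supremum of the values of $\delta$-strategies. Convenient coordinates are
\[
M(x)=\min(x_1/\delta_1,\,x_2/\delta_2),\qquad \Gamma(x)=\delta_2x_1-\delta_1x_2 .
\]
Thus $Q=\{M\ge0\}$, and $M$ is the largest dividend that can be paid. Paying $y$ lowers $M$ by $y$ and leaves the imbalance $\Gamma$ unchanged. A \emph{barrier} is a lower semicontinuous function $\beta:\R\to[0,\infty]$. The corresponding strategy is
\begin{equation}\label{bar}
L^\beta(t)=\sup_{r\le t}\bigl(M(X(r))-\beta(\Gamma(X(r)))\bigr)^+ .
\end{equation}

We call a $\delta$-strategy \emph{linear with slope $a>0$} if, for some $b>0$ and until ruin,
\begin{description}
\item[(L1)] the measure $dL$ is carried by $\{t: aY_1(t)+Y_2(t)\ge b\}$;
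\item[(L2)] $\delta_1\,dL(t)\ge c_1\,dt$ on $\{t: aY_1(t)+Y_2(t)>b\}$.
\end{description}
This class contains reflection at the line in any direction $\delta$. It also contains all refracted strategies of \cite{CP}, where the first company is assumed to pay faster than it earns premiums.

The paper is arranged as follows. In Section \ref{s2} we show, for a class of densities containing the exponential ones and under either of two conditions on the parameters, that one barrier attains $V_\delta(u)$ for every $u$. This covers the numerical examples of \cite{CP}. For each ratio used there, the dependence of the best barrier on $u$ disappears once the barrier is allowed to bend. In Section \ref{s3} we show that some condition is needed: Gerber's theorem can fail under a fixed ratio. In Section \ref{s4} we find, for claims with an exponential moment and $q\downarrow0$, the exact asymptotic losses caused by the ratio and by the line. Section \ref{s5} treats the special reflections evaluated in \cite{CP}, and Section \ref{s6} concludes.

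\section{Barrier control with a fixed ratio}\label{s2}

We fix $\delta$, put $\rho=\lambda+q$, and write $g'$ for the right derivative in direction $\delta$ of a function $g$ on $Q$.

\begin{Thm}\label{T1}
Let the claims have a bounded density $f$ such that $e^{\alpha v}f(v)$ is nonincreasing on $(0,\infty)$ for some $\alpha>0$. Assume that either
\begin{equation}\label{C1}
\rho\,(2\delta_j-\delta_i)\le\alpha c_j\delta_i\qquad\text{for all } i,j\in\{1,2\},
\end{equation}
or
\begin{equation}\label{C2}
\delta_1\ge\delta_2\qquad\text{and}\qquad \delta_2\,(\alpha-\rho/c_2)\,V_\delta(0,0)\ge2 .
\end{equation}
Then $V_\delta$ is concave in direction $\delta$, and $\{V_\delta'=1\}=\{M\ge\beta\circ\Gamma\}$ for a bounded barrier $\beta$. The strategy $L^\beta$ attains $V_\delta(u)$ for every $u\in Q$.
\end{Thm}

From the origin, $X$ stays in $Q$ with probability $1-m/c_2>0$. Waiting until $M(X)$ is large and then paying it out shows that $V_\delta(0,0)\to\infty$ as $q\downarrow0$. So if $\delta_1\ge\delta_2$ and $\alpha c_2>\lambda$, then (\ref{C2}) holds for all small $q$. For exponential claims with parameter $\alpha$, the inequality $\alpha c_2>\lambda$ is just $c_2>m$.

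The proof uses induction over claims and treats each unit of capital as a separate stopping problem. The latter idea goes back to Karatzas and Shreve \cite{KS}, and Miao \cite[Section 4]{Mi} uses the same combination for one company. The new point is Step 2. It has to deal with claims and dividends that move the reserves in different directions.

\begin{proof}
There are four steps: {\bf 1)} a first-claim operator; {\bf 2)} concavity after a claim; {\bf 3)} the best payments between claims; {\bf 4)} verification.

{\bf Step 1.} Put $\kappa=\max_i c_i/\delta_i$ and $g_0=M+\kappa/q$. A \emph{plan} from $x\in Q$ is a nondecreasing right-continuous function $\pi$ with $0\le\pi(t)\le M(x+ct)$. For Borel $g\ge0$ on $Q$ define
\begin{gather*}
\I g(x)=\lambda\int_0^{\min(x_1,x_2)}g(x-v\one)f(v)\,dv,\\
\Phi(x,\pi,g)=\int_0^\infty e^{-\rho t}\bigl[\rho\pi(t)+\I g(x+ct-\pi(t)\delta)\bigr]dt,\qquad \T g(x)=\sup_\pi\Phi(x,\pi,g).
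\end{gather*}
Thus $\Phi$ is the value of following $\pi$ until the first claim and then receiving $g$. The operator $\T$ is monotone and contracts the supremum distance by the factor $\lambda/\rho$.

Since $M(x+ct)\le M(x)+\kappa t$, we have $V_\delta\le g_0$. For $g=g_0$ the bracket in $\Phi$ is at most $\rho M(x+ct)+\lambda\kappa/q$, so $\T g_0\le g_0$. Any strategy follows a deterministic function until the first claim. The minimum of this function and $M(x+ct)$ is a plan that agrees with it before ruin. Conditioning on the first claim therefore shows that $V_\delta\le g$ implies $V_\delta\le\T g$.

Let $\K$ be the set of functions $g$ on $Q$ with $V_\delta\le g\le g_0$ such that
\begin{description}
\item[(K1)] $g$ is nondecreasing in each coordinate, and $g(x+ct)\le e^{\rho t}g(x)$ for $t\ge0$;
\item[(K2)] $g(x+\delta_1\eta e_1)\le g(x)+\eta$ whenever $x_1\ge x_2$ and $\eta\ge0$;
\item[(K3)] $g$ is concave in direction $\delta$.
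\end{description}
Here $e_1,e_2$ are the unit vectors. The set $\K$ contains $g_0$ and is closed under uniform limits. Its elements are locally Lipschitz, because (K1) gives
\begin{equation}\label{lip}
0\le g(x+\eta e_j)-g(x)\le(e^{\rho\eta/c_j}-1)g(x).
\end{equation}

Fix $g\in\K$. Then $\T g$ satisfies (K1). Indeed, a plan from $x$ is also a plan from any larger point, $\I g$ is nondecreasing, and from $x$ one may wait for a time $t$ and then use a plan from $x+ct$.

To check (K2) for $\T g$, let $x_1\ge x_2$ and let $\pi$ be a plan from $x+\delta_1\eta e_1$. Then $\tilde\pi=(\pi-\eta)^+$ is a plan from $x$. Let $y$ and $\tilde y$ be the two positions at time $t$, and let $d=\min(\pi(t),\eta)$. Then $y\le\tilde y+\delta_1(\eta-d)e_1$. If $d<\eta$, then $\tilde y=x+ct$, so $\tilde y_1\ge\tilde y_2$. By (K1) and (K2) we get $\I g(y)\le\I g(\tilde y)+\lambda(\eta-d)$ whether or not $d<\eta$. The bracket in $\Phi$ for $\pi$ therefore exceeds that for $\tilde\pi$ by at most $\rho d+\lambda(\eta-d)\le\rho\eta$, which proves (K2).

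{\bf Step 2.} We show that $\I g$ is concave in direction $\delta$. Fix $z\in\partial Q$, and for $s\ge0$ put
\[
v(s)=\min_i(z_i+s\delta_i),\qquad \zeta(s)=z+s\delta-v(s)\one\in\partial Q,\qquad \chi(s)=e^{-\alpha v(s)}g(\zeta(s)).
\]
The function $v$ is increasing and concave with $v(0)=0$, and $\chi$ is locally Lipschitz. A dot denotes the right derivative in $s$. We claim that
\begin{equation}\label{key}
\dot\chi(s)+e^{-\alpha v(s)}g'(\zeta(s))\le0\qquad\text{for almost every } s .
\end{equation}
Both (\ref{C1}) and (\ref{C2}) imply $\rho\le\alpha c_2<\alpha c_1$. If $\delta_1=\delta_2$, then $\zeta$ is constant and $\delta\le(\delta_2/c_2)c$. So (K1) gives $g'\le\rho\delta_2g/c_2\le\alpha\delta_2g$, which is (\ref{key}).

Let $\delta_1\ne\delta_2$. For almost every $s$ the minimum in $v(s)$ is attained at a single index $i$, the point $\zeta=\zeta(s)$ is a positive multiple of $e_j$ with $j\neq i$, and $g$ has a derivative $D$ along this axis at $\zeta$. Then
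\[
e^{\alpha v}\dot\chi=(\delta_j-\delta_i)D-\alpha\delta_ig(\zeta).
\]
Since $\delta=(\delta_i/c_i)c+(\delta_j-\delta_ic_j/c_i)e_j$, property (K1) gives
\[
g'(\zeta)\le\rho\delta_ig(\zeta)/c_i+(\delta_j-\delta_ic_j/c_i)D .
\]
So it is enough to prove
\begin{equation}\label{lin}
(2\delta_j-\delta_i-\delta_ic_j/c_i)\,D\le\delta_i(\alpha-\rho/c_i)\,g(\zeta).
\end{equation}
By (\ref{lip}), $0\le D\le\rho g(\zeta)/c_j$. At the left endpoint (\ref{lin}) is true, and at the right endpoint it is the inequality (\ref{C1}) for the pair $(i,j)$. This settles the case (\ref{C1}). Under (\ref{C2}) it settles the pair $(i,j)=(1,2)$, because $2\delta_2-\delta_1\le\delta_1$. For the pair $(2,1)$, (K2) gives $D\le1/\delta_1$, so the left side of (\ref{lin}) is at most $2$. The right side is at least $2$, since $g(\zeta)\ge V_\delta(0,0)$. This proves (\ref{key}).

Put $\omega(r)=\dot v(r)f(v(r))$. The function $\omega_0=e^{\alpha v}\omega$ is nonincreasing. A change of variable and Fubini's theorem give
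\[
\lambda^{-1}\I g(z+s\delta)=\int_0^sg\bigl(\zeta(r)+(s-r)\delta\bigr)\omega(r)\,dr=\int_0^sk(t)\,dt,
\]
where
\[
k(t)=\chi(t)\omega_0(t)+\int_0^tg'\bigl(\zeta(r)+(t-r)\delta\bigr)\omega(r)\,dr .
\]
For $0<s<t$ we use first (K3), and then $g'\ge0$ and (\ref{key}):
\begin{align*}
k(t)-k(s)&\le\chi(t)\omega_0(t)-\chi(s)\omega_0(s)+\int_s^tg'(\zeta(r))\omega(r)\,dr\\
&\le\chi(t)\omega_0(t)-\chi(s)\omega_0(s)+\omega_0(s)\bigl(\chi(s)-\chi(t)\bigr)
=\chi(t)\bigl(\omega_0(t)-\omega_0(s)\bigr)\le0 .
\end{align*}
Hence $H=\I g$ is concave in direction $\delta$. Also $0\le H'\le\lambda k(0+)\le\lambda\kappa q^{-1}\sup f$ on every such ray.

{\bf Step 3.} For $x\in Q$ define
\begin{equation}\label{J}
J(x)=\sup_{t\ge0}\int_0^te^{-\rho r}\bigl(H'(x+cr)-\rho\bigr)dr\ \ge0 .
\end{equation}
By Step 2, $J$ is nonincreasing in direction $\delta$. The function $H'$ is a supremum of continuous difference quotients, so it is lower semicontinuous. By Fatou's lemma so is $J$. Since $H=0$ on $\partial Q$ and $H\le\lambda g_0$, concavity gives $H'\le H/M\le\rho$ wherever $M\ge\lambda\kappa/q^2$. There $J=0$. It follows that
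\[
\B:=\{J=0\}=\{M\ge\beta\circ\Gamma\}
\]
for a bounded barrier $\beta$.

The integral in (\ref{J}) is continuous and eventually nonincreasing in $t$, so it has a first maximizer. Before that time $J(x+ct)>0$, and at that time $J(x+ct)=0$. So the first maximizer is the first time at which $x+ct\in\B$.

For $z\in\R^2$ let $t_0(z)$ be the first $t\ge0$ with $z+ct\in Q$. Extend $J$ to $\R^2$ by $J(z)=e^{-\rho t_0(z)}J(z+ct_0(z))$. For a plan $\pi$ and $y>0$ let $t_\pi(y)=\inf\{t:\pi(t)\ge y\}$. The bracket in $\Phi$ equals
\[
\rho M(x+ct)+\int_{\pi(t)}^{M(x+ct)}\bigl(H'(x+ct-y\delta)-\rho\bigr)dy .
\]
By Fubini's theorem,
\[
\Phi(x,\pi,g)=\int_0^\infty\rho e^{-\rho t}M(x+ct)\,dt+\int_0^\infty\!\int_{t_0(x-y\delta)}^{t_\pi(y)}e^{-\rho t}\bigl(H'(x-y\delta+ct)-\rho\bigr)dt\,dy .
\]
The inner integral is at most $J(x-y\delta)$. Equality holds if $t_\pi(y)$ is the first time at which $x-y\delta+ct\in\B$. The plan
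\[
\pi^\beta(t)=\sup_{r\le t}\bigl((M-\beta\circ\Gamma)(x+cr)\bigr)^+
\]
has this property for all $y>0$ at once, because the supremum is attained by upper semicontinuity. Therefore $\pi^\beta$ attains $\T g(x)$, and the double integral equals $\int_0^\infty J(x-y\delta)\,dy$. In particular,
\begin{equation}\label{der}
\T g(x+s\delta)-\T g(x)=\int_0^s\bigl(1+J(x+y\delta)\bigr)dy .
\end{equation}
So $\T g$ satisfies (K3), and $\T$ maps $\K$ into itself.

{\bf Step 4.} The iterates $\T^ng_0$ lie between $M$ and $M+\kappa/q$. They converge uniformly to some $g\in\K$ with $\T g=g$. Let $\beta$ be the barrier given by Step 3 for this $g$, and let $\tilde g(x)$ be the value of $L^\beta$ from $x$. The rule (\ref{bar}) restarts from the new position after each claim. Hence
\[
\tilde g(x)=\Phi(x,\pi^\beta,\tilde g),\qquad g(x)=\Phi(x,\pi^\beta,g).
\]
The difference $g-\tilde g$ is bounded, since $M-\sup\beta\le\tilde g\le g_0$. Thus $\sup|g-\tilde g|\le(\lambda/\rho)\sup|g-\tilde g|$ gives $g=\tilde g$. As $\tilde g\le V_\delta\le g$, the strategy $L^\beta$ is optimal. Finally, $J$ is nonincreasing and lower semicontinuous in direction $\delta$, hence right-continuous. So (\ref{der}) gives $V_\delta'=1+J$ on $Q$.
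\end{proof}

\section{Exponential claims without an optimal barrier}\label{s3}

When $\delta_2/\delta_1$ is tiny, the reserves of the first company act as a cap on the total dividend. The problem then resembles nonconvex finite-fuel control, where boundaries that trigger a jump are known to occur; see De Angelis et al.\ \cite{DFM}.

\begin{Thm}\label{T2}
Let the claims be exponential with mean $1$, and let $\lambda=1$, $q=1/100$, $c=(2n,n)$ and $\delta_2/\delta_1=n^{-3}$. For all large $n$, no barrier strategy attains $V_\delta(u)$ for every $u\in Q$.
\end{Thm}

\begin{proof}
Suppose that $L^\beta$ does. Any plan may be continued by $L^\beta$ after the first claim, so $\pi^\beta$ maximizes $\Phi(x,\pi,V_\delta)$ for every $x$.

Put $\xi(x)=n^{-3}x_1$. The constraint $\delta_1L(t)\le x_1+c_1t$ bounds $V_\delta$ from above, and paying as fast as possible bounds it from below:
\[
\xi e^{-\rho\xi/n}\le\delta_2V_\delta\le\xi+2/(qn^2).
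\]
Let $\gamma=\rho\xi-\delta_2\I V_\delta$. Then $\gamma\ge-2/(qn^2)$ on $Q$, and $\gamma=0$ on the axis $x_1=0$. Moreover, as $n\to\infty$,
\[
\gamma=\xi\,(q+e^{-x_2})+o(1)\qquad\text{uniformly for bounded $\xi$ and $x_2$.}
\]
(If $x_1<x_2$, both $\gamma$ and $\xi$ are $o(1)$.) For the path $y(t)=x+ct-\pi(t)\delta$ we have $\delta_2\pi(t)=\xi(x+ct)-\xi(y(t))$. So $\pi^\beta$ minimizes the cost
\[
\int_0^\infty e^{-\rho\tau/n}\gamma\bigl(y(\tau/n)\bigr)\,d\tau .
\]
The negative part of $\gamma$ contributes only $O(1/n)$ to this cost.

Consider the starting points $P$ and $P'$ given by $(\xi,x_2)=(\frac12,0)$ and $(4,\frac72)$. They differ by a multiple of $\delta$. Along any plan from either point, $\xi-x_2=\frac12-\tau+2n^{-3}\tau$. Hence for $\tau\le\frac12$,
\[
\xi\ge\tfrac12-\tau,\qquad \gamma=\xi\,(q+e^{1/2-\tau-\xi})+o(1).
\]
The main term is strictly increasing in $\xi\in[0,1]$, and at $\xi=\frac12-\tau$ it equals $\rho(\frac12-\tau)$.

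From $P$, paying as fast as possible costs $\rho/8+o(1)$. Every plan from $P$ has $\xi\le1$ for $\tau\le\frac12$. So a plan that pays nothing up to $\tau=\frac1{20}$ costs at least $\rho/8$ plus a positive constant, minus $o(1)$. For large $n$, the plan $\pi^\beta$ from $P$ has therefore paid something by $\tau=\frac1{20}$.

By (\ref{bar}), the barrier paths from $P'$ and from $P$ coincide from that time on. The cost of $\pi^\beta$ from $P'$ is thus at least
\[
\int_{1/20}^{1/2}(\tfrac12-\tau)\,d\tau-o(1)>0.1 .
\]
But from $P'$ one can wait until $\tau=\frac12$ and then pay as fast as possible. This costs at most $2q+2e^{-7/2}+o(1)<0.09$, a contradiction.
\end{proof}

\section{The cost of a fixed ratio and of a linear barrier}\label{s4}

From now on the claim distribution is arbitrary subject to
\begin{equation}\label{light}
\E e^{sU_1}<\infty\qquad\text{for some } s>0 .
\end{equation}
We fix $u\in Q$ and let $q\downarrow0$. The strategies, and with them $\delta$, $a$ and $b$, may depend on $q$. Put
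\[
\ell=\log(1/q),\quad \mu_i=c_i-m,\quad \mu=\mu_1+\mu_2,\quad p_i=\mu_i/\mu,\quad \varsigma=(p_1-p_2)\sqrt{\lambda\E U_1^2},
\]
and let $\phi=\P(X(t)\in Q\text{ for all }t)>0$. We measure a strategy by its \emph{deficit}
\[
R=\frac\mu q-\frac{\text{value}}{\phi}.
\]
Three lemmas prepare for the main result.

Let $\Lambda(t)$ be the total dividend paid in $[0,t]\cap[0,\sigma)$, and let $e_q$ be an independent exponential time with rate $q$. The value of the strategy is $\E\Lambda(e_q)$. Fix $0<\eps<\min(\mu_2,mp_2)$ and put
\[
t_q=\frac{\ell^2}{\mu_2-\eps},\quad \theta=t_q+e_q,\quad \hat X(t)=X(t_q+t)-X(t_q),\quad \Omega_0=\{X(t)\in Q\text{ for } t\le t_q\}.
\]
Let $G$ be the event that $\theta<q^{-2}$ and
\begin{equation}\label{G}
|S(t)-S(r)-m(t-r)|\le\eps(t-r)+\ell^2\qquad\text{for all } 0\le r\le t\text{ with } r\le q^{-2}.
\end{equation}
On $G$ we have $X(t_q)=O(\ell^2)$ and $X(t)\in Q$ for all $t\ge t_q$. We also have
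\begin{equation}\label{dd}
X_i(r)\le X_i(t)+\ell^2\qquad\text{for } r\le t\le q^{-2}.
\end{equation}

\begin{lem}\label{red}
Let $F$ be a function of $(\hat X,e_q)$ with $\E F^2=O(q^{-2})$. If $\Lambda(\theta)\le F+O(\ell^2)$ on $\Omega_0\cap G$, then $R\ge\mu/q-\E F-O(\ell^2)$. If $\Lambda(\theta)\ge F-O(\ell^2)$ there, then $R\le\mu/q-\E F+O(\ell^2)$.
\end{lem}

\begin{proof}
For integers $r\le t$, Chernoff's bound shows that (\ref{G}), with $\ell^2/2$ in place of $\ell^2$, fails with probability at most $2e^{-c_0(\ell^2+t-r)}$ for some $c_0>0$. Sum over $r$ and $t$, and use the monotonicity of $S$ between integers. This gives $\P(G^{\rm c})=O(q^j)$ for every $j$, and hence $\P(\Omega_0)=\phi+O(q^j)$.

Every strategy satisfies $\Lambda(t)\le\one\cdot(u+ct)$. Thus
\[
\E\Lambda(\theta)=e^{qt_q}\E[\Lambda(e_q);e_q>t_q]=\E\Lambda(e_q)+O(\ell^2).
\]
Off $\Omega_0$ we have $\sigma\le t_q$ and $\Lambda(\theta)=O(\ell^2)$. By the Cauchy--Schwarz inequality, $G^{\rm c}$ contributes $o(1)$ to the means of $\Lambda(\theta)$ and $|F|$. Since $F$ is independent of $\Omega_0$, both claims follow.
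\end{proof}

Before ruin $L_i\le X_i$, so by (\ref{dd}) every strategy satisfies $\Lambda(\theta)\le\one\cdot\hat X(e_q)+O(\ell^2)$ on $G$. The strategy $L_i(t)=(\sup_{r\le t}X_i(r)-\ell^2)^+$ is not ruined by time $\theta$ on $\Omega_0\cap G$, and it satisfies the reverse bound there. Therefore
\begin{equation}\label{free}
V(u)=\frac{\phi\mu}q+O(\ell^2),\qquad 1-\frac{\text{value}}{V(u)}=\frac{qR}\mu\,(1+o(1))+O(q\ell^2).
\end{equation}

For a given $\delta$, the imbalance $\hat\Gamma(t)=\Gamma(\hat X(t))$ is a L\'evy process with the same law as
\[
\nu t+(\delta_1-\delta_2)(S(t)-mt),\qquad \nu=\delta_2\mu_1-\delta_1\mu_2=\mu(p_1-\delta_1).
\]
Choose $i$ with $\delta_i\ge p_i$, so that $\mu-\mu_i/\delta_i=|\nu|/\delta_i$. Lemma \ref{red} with $F=\hat X_i(e_q)/\delta_i$ shows that every $\delta$-strategy has
\begin{equation}\label{crude}
R\ge|\nu|/q-O(\ell^2).
\end{equation}
In particular, $R=O(\ell/\sqrt q)$ forces
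\begin{equation}\label{near}
\nu=O(\ell\sqrt q),\qquad\text{and hence}\quad\delta\to(p_1,p_2).
\end{equation}

Assume (\ref{near}). The function $\psi(s)=\log\E e^{s\hat\Gamma(1)}$ is convex, and $\psi(s)=\nu s+\frac12\varsigma^2s^2(1+o(1))$ as $q,s\to0$. So for small $q$ the equation $\psi(s)=q$ has two roots $1/A>0>-1/B$, both tending to zero. For $x\ge0$ put
\[
\tau_x^+=\inf\{t:\hat\Gamma(t)>x\},\qquad \tau_x^-=\inf\{t:\hat\Gamma(t)<-x\}.
\]

\begin{lem}\label{exit}
Under (\ref{near}),
\begin{equation}\label{AB}
AB\sim\frac{\varsigma^2}{2q},\qquad \frac\nu q=A-B+o(\min(A,B)),\qquad \frac1{\min(A,B)}=O(\ell\sqrt q).
\end{equation}
Moreover, uniformly in $x\ge0$,
\[
\E e^{-q\tau_x^-}=e^{-x/B},\qquad \tfrac12e^{-x/A}-O(q^2)\le\E e^{-q\tau_x^+}\le e^{-x/A}.
\]
\end{lem}

\begin{proof}
The equations for the roots read
\[
\frac\nu q=A-\frac{\varsigma^2(1+o(1))}{2qA},\qquad -\frac\nu q=B-\frac{\varsigma^2(1+o(1))}{2qB}.
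\]
Adding them gives the first relation in (\ref{AB}), and substituting it back gives the second. These two imply $\max(A,B)=O(\ell/\sqrt q)$ and hence the third.

Under the change of measure given by the martingale $e^{\hat\Gamma(t)/A-qt}$, the process $\hat\Gamma$ has mean drift $\psi'(1/A)>0$, so $\tau_x^+$ is finite. Thus $\E[e^{-q\tau_x^++\Delta/A};\tau_x^+<\infty]=e^{-x/A}$, where $\Delta\ge0$ is the overshoot. The overshoot is at most the claim that causes it. Claims larger than $\ell^2$ contribute at most $(\lambda/q)\E[e^{U_1/A};U_1>\ell^2]=O(q^2)$ to the expectation. For the others $e^{\Delta/A}\le2$ when $q$ is small. The same argument applies to $\tau_x^-$, where there is no overshoot.
\end{proof}

For a linear strategy, normalize the line by
\[
w=\frac{(a,1)}{a\delta_1+\delta_2},\qquad h=\frac b{a\delta_1+\delta_2},\qquad Z=w\cdot Y=w\cdot X-L .
\]
The line is $\{Z=h\}$. Since $w\cdot\delta=1$, we have $1\le w_1+w_2\le1/\min_i\delta_i$ and
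\begin{equation}\label{Y}
Y_1=\delta_1Z+w_2\Gamma(X),\qquad Y_2=\delta_2Z-w_1\Gamma(X).
\end{equation}
Reflection at the line is the strategy
\begin{equation}\label{refl}
L(t)=\Bigl(\sup_{r\le t}w\cdot X(r)-h\Bigr)^+ .
\end{equation}
By (\ref{Y}), the imbalance moves $Y$ along the line and causes ruin at either end. The line must be high enough to make this unlikely. The next lemma shows that the required height and the resulting deficit are
\[
h_0=\frac\ell2\max\Bigl(\frac{w_1A}{\delta_2},\frac{w_2B}{\delta_1}\Bigr),\qquad R_0=h_0+w_2A+w_1B .
\]

\begin{lem}\label{line}
\textup{(a)} Linear strategies with $R=O(\ell/\sqrt q)$ satisfy $R\ge(1-o(1))R_0$.

\textup{(b)} Under (\ref{near}) and for fixed $\eta>0$, the reflection (\ref{refl}) with $h=(1+\eta)h_0$ has $R\le(1+\eta+o(1))R_0$.
\end{lem}

\begin{proof}
In both parts (\ref{near}) holds, so $w$ is bounded and $1/h_0=O(\sqrt q)$ by (\ref{AB}). Put $W=w\cdot\hat X(e_q)$. We have $w_1A+w_2B\le2h_0/\ell$ and $\min(A,B)\le R_0$. Hence (\ref{AB}) gives
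\begin{equation}\label{W}
\mu/q-\E W=(w_2-w_1)\nu/q=w_2A+w_1B+o(R_0).
\end{equation}

(a) We first bound the deficit by the height. By (L1), $L(t)$ is at most the right side of (\ref{refl}), since otherwise $dL$ would charge times at which $Z<h$. Let $\bar h=\min(h,q^{-2/3})$. On $G$ we have $W\ge(\mu_2-\eps)e_q-O(\ell^2)$, so
\[
\Lambda(\theta)\le(W-\bar h)^++O(\ell^2)\le W-\bar h+\bigl(\bar h-(\mu_2-\eps)e_q\bigr)^++O(\ell^2).
\]
The last positive part has mean $O(q\bar h^2)=O(q^{-1/3})$. By Lemma \ref{red},
\begin{equation}\label{hold}
R\ge\bar h+(w_2-w_1)\nu/q-O(q^{-1/3}).
\end{equation}
Thus $\bar h=O(\ell/\sqrt q)$, and $\bar h=h$ for small $q$.

Next we bound the height from below. While $Z>h$, condition (L2) gives
\[
dZ\le(w\cdot c-c_1/\delta_1)\,dt-(w_1+w_2)\,dS .
\]
The mean rate of the right side tends to $\mu-c_1/p_1=-m/p_1$. Also $\eps(w_1+w_2)<m$ for small $q$, and $Z$ has no upward jumps. Applying (\ref{G}) from the start of each excursion of $Z$ above $h$, we get $Z\le h+O(\ell^2)$ on $G$ before $\min(\sigma,q^{-2})$. Put
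\begin{equation}\label{tau}
\tau=\min(\tau_x^+,\tau_y^-),\qquad x=\delta_2(h+C\ell^2)/w_1,\qquad y=\delta_1(h+C\ell^2)/w_2 .
\end{equation}
If the constant $C$ is large enough, (\ref{Y}) shows that $\sigma\le t_q+\tau$ on $G\cap\{\tau\le e_q\}$. So by (\ref{dd}), Lemma \ref{red} applies with $F=\one\cdot\hat X(\min(e_q,\tau))$. Wald's identity gives $\E F=(\mu/q)(1-\E e^{-q\tau})$. Hence
\[
\E e^{-q\tau}\le qR/\mu+O(q\ell^2)=O(\ell\sqrt q).
\]
By Lemma \ref{exit}, both $x/A$ and $y/B$ are at least $\ell/2-O(\log\ell)$. This means $h\ge(1-o(1))h_0$. Now (a) follows from (\ref{hold}) and (\ref{W}).

(b) For small $q$ nothing is paid by time $t_q$. On $\Omega_0\cap G$ we have $Y=X\in Q$ as long as $L=0$. Afterwards, and up to time $q^{-2}$, we have $Z\ge h-O(\ell^2)$ by (\ref{dd}). Define $\tau$ by (\ref{tau}) with $-C$ in place of $C$. By (\ref{Y}), $\sigma>\theta$ on $\Omega_0\cap G\cap\{e_q<\tau\}$. So the second part of Lemma \ref{red} applies with $F=W1_{\{e_q<\tau\}}-h$.

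By Lemma \ref{exit}, $\P(e_q\ge\tau)=O(q^{(1+\eta)/2})$. Every $L^j$ norm of $W$ is $O(1/q)$, so H\"older's inequality gives $\E[|W|;e_q\ge\tau]=o(q^{-1/2})$. Therefore $R\le h+\mu/q-\E W+o(q^{-1/2})$, and (\ref{W}) finishes the proof.
\end{proof}

Let $V_{\rm fix}=\sup_\delta V_\delta$. Let $V_{{\rm lin},a}$ be the supremum of the values of linear strategies with slope $a$, over all $\delta$ and $b$, and let $V_{\rm lin}=\sup_{a>0}V_{{\rm lin},a}$.

\begin{Thm}\label{T3}
Assume (\ref{light}). For each fixed $u\in Q$ and $a>0$, as $q\downarrow0$,
\begin{align}
1-\frac{V_{\rm fix}(u)}{V(u)}&\sim\frac{\varsigma}{\mu p_1p_2}\,\min_{r>0}\frac{p_1r^2+p_2}{\sqrt{2r}\,(1+r)}\ \sqrt q,\label{r1}\\
1-\frac{V_{\rm lin}(u)}{V(u)}&\sim\frac{\varsigma}{\mu p_1\sqrt{p_2}}\ \sqrt{q\log(1/q)},\label{r2}\\
1-\frac{V_{{\rm lin},a}(u)}{V(u)}&\sim\frac{\varsigma\sqrt a}{\mu(ap_1+p_2)\sqrt{8p_1p_2}}\ \sqrt q\,\log(1/q).\label{r3}
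\end{align}
The rate (\ref{r1}) is attained by barrier strategies with constant $\beta$, that is, by paying when $Y$ enters a translated quadrant. The rates (\ref{r2}) and (\ref{r3}) are attained by reflections. The slopes of any linear strategies that attain (\ref{r2}) tend to infinity.
\end{Thm}

\begin{proof}
By (\ref{free}) it suffices to find the smallest deficit in each class.

{\bf Step 1: fixed ratio.} Assume (\ref{near}). For all $x\in\R^2$,
\[
\one\cdot x-M(x)=\Gamma(x)^+/\delta_2+\Gamma(x)^-/\delta_1 .
\]
So Lemma \ref{red} with $F=M(\hat X(e_q))$ gives, for every $\delta$-strategy,
\begin{equation}\label{left}
R\ge\E\bigl[\hat\Gamma(e_q)^+/\delta_2+\hat\Gamma(e_q)^-/\delta_1\bigr]-O(\ell^2).
\end{equation}
By (\ref{dd}), the barrier $\beta\equiv\ell^2/\min_i\delta_i$ causes no ruin by time $\theta$ on $\Omega_0\cap G$. It therefore achieves equality in (\ref{left}) up to $O(\ell^2)$. For $\nu=0$ its deficit is $O(q^{-1/2})$. By (\ref{crude}) we may thus restrict to bounded $\nu/\sqrt q$, and along a subsequence to $\nu/\sqrt q\to\nu_0$.

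The characteristic function of $\sqrt q\,\hat\Gamma(e_q)$ then satisfies
\[
\frac q{q-\psi(is\sqrt q)}\to\frac1{(1-iA_0s)(1+iB_0s)},\qquad A_0-B_0=\nu_0,\quad A_0B_0=\frac{\varsigma^2}2,
\]
with $A_0,B_0>0$. The limit is the law of a difference of independent exponential variables with means $A_0$ and $B_0$. Second moments are bounded, so $\sqrt q$ times the expectation in (\ref{left}) tends to
\[
\frac{A_0^2/p_2+B_0^2/p_1}{A_0+B_0}=\frac\varsigma{p_1p_2}\cdot\frac{p_1r^2+p_2}{\sqrt{2r}\,(1+r)},\qquad r=\frac{A_0}{B_0}.
\]
Every $r>0$ arises from some $\nu_0$. This proves (\ref{r1}).

{\bf Step 2: fixed slope.} A maximum is at least the geometric mean, so by (\ref{AB})
\begin{equation}\label{geo}
R_0\ge h_0\ge(1-o(1))\,\frac{\varsigma\ell\sqrt{w_1w_2}}{\sqrt{8p_1p_2q}} .
\end{equation}
Here $\sqrt{w_1w_2}\to\sqrt a/(ap_1+p_2)$. Choose $\nu=\nu_0\sqrt q$ so that $A/B\to p_2/(ap_1)$. Then the two terms in the maximum are asymptotically equal and $A,B=O(q^{-1/2})$. So (\ref{geo}) becomes an asymptotic equality. Lemma \ref{line}, with $\eta\downarrow0$, gives (\ref{r3}).

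{\bf Step 3: free slope.} Take $a=\ell^2$ and $\nu=-\frac12\varsigma\sqrt{q\ell/p_2}$. Then $w_1\to1/p_1$, $w_2=O(\ell^{-2})$, and by (\ref{AB})
\[
B\sim\frac{\ell A}{2p_2}\sim\frac\varsigma2\sqrt{\frac\ell{qp_2}},\qquad R_0\sim\frac{\varsigma}{p_1\sqrt{p_2}}\sqrt{\frac\ell q}.
\]
Lemma \ref{line}(b) gives the upper bound in (\ref{r2}).

Conversely, consider linear strategies with $R=O(\sqrt{\ell/q})$. Lemma \ref{line}(a) and (\ref{geo}) give $w_1w_2=O(1/\ell)$. So the only possible limit points of $w$ are $(1/p_1,0)$ and $(0,1/p_2)$. By the inequality of arithmetic and geometric means,
\begin{align*}
R_0&\ge w_1\Bigl(\frac{\ell A}{2\delta_2}+B\Bigr)\ge(1-o(1))\,w_1\varsigma\sqrt{\frac\ell{qp_2}},\\
R_0&\ge w_2\Bigl(\frac{\ell B}{2\delta_1}+A\Bigr)\ge(1-o(1))\,w_2\varsigma\sqrt{\frac\ell{qp_1}}.
\end{align*}
The first limit point gives the constant $\varsigma/(p_1\sqrt{p_2})$. The second gives $\varsigma/(p_2\sqrt{p_1})$, which is strictly larger because $p_1>p_2$. This proves (\ref{r2}), and shows that $a=w_1/w_2\to\infty$ whenever that rate is attained.
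\end{proof}

The best line is thus almost vertical. The first company triggers the payments and pays slightly more than its share $p_1$ of the profit, while the second slowly builds a buffer.

In the reflections used above, the first company pays on the line at rate $\delta_1\,w\cdot c$. This exceeds $c_1$ for small $q$, because $\delta_1/\delta_2\to\mu_1/\mu_2>c_1/c_2$. So (\ref{r2}) and (\ref{r3}) also hold if the suprema are taken only over the refracted strategies of \cite{CP}.

\section{Reflection with a prescribed sliding speed}\label{s5}

The explicit computations in \cite{CP} concern reflections under which $Y$ slides along the line with velocity $(-1,a)$. This ties the ratio to the slope:
\begin{equation}\label{cp}
\delta=\frac{(c_1+1,\;c_2-a)}{c_1+c_2+1-a},\qquad 0<a<c_2 .
\end{equation}
Let $V_{\rm sl}(u)$ be the supremum of the values of these reflections over $a$ and $b>au_1+u_2$. For them,
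\[
\nu=\frac{\mu_1(a^*-a)}{c_1+c_2+1-a},\qquad\text{where}\quad a^*=c_2-(c_1+1)\frac{\mu_2}{\mu_1}<c_2 .
\]

\begin{Thm}\label{T4}
Assume (\ref{light}), fix $u\in Q$ and let $q\downarrow0$. If $a^*>0$, then $1-V_{\rm sl}(u)/V(u)$ is asymptotic to the right side of (\ref{r3}) with $a=a^*$. If $a^*<0$, then
\[
\frac{V_{\rm sl}(u)}{V(u)}\to\frac{p_1(c_1+c_2+1)}{c_1+1}\,k_0^{-1/(k_0-1)}<1,\qquad k_0=1+\frac{c_2}{|a^*|},
\]
and the slopes of any reflections (\ref{cp}) that attain this limit tend to zero.
\end{Thm}

\begin{proof}
{\bf Case $a^*>0$.} By (\ref{crude}), a deficit $O(\ell/\sqrt q)$ forces $a\to a^*$. Every choice $\nu=\nu_0\sqrt q$ is realized by some $a\to a^*$. Step 2 of the previous proof therefore applies unchanged.

{\bf Case $a^*<0$.} Uniformly in $a\in(0,c_2)$, the vector $w$ is bounded, and $w_2$ and $-\nu$ are bounded away from zero. Put
\[
r_0=w_1\mu_1+w_2\mu_2,\qquad T=\frac h{r_0},\qquad k=\frac{\delta_1r_0}{w_2|\nu|}=(c_1+1)\,\frac{a+\mu_2/\mu_1}{a-a^*}.
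\]
Since $\mu_1=\delta_1r_0+w_2\nu$, we have $r_0(1-1/k)=\mu_1/\delta_1$ and $k>1$.

Take $\eps$ small. Below, $C$ denotes constants that do not depend on $\eps$, $a$ or $b$. On $G$,
\[
|L(t)-r_0(t-T)^+|+|\Gamma(X(t))-\nu t|\le C\eps t+O(\ell^2),
\]
where $L$ is given by (\ref{refl}). As $Z\le h$, the first identity in (\ref{Y}) gives $\sigma\le(1+C\eps)kT+O(\ell^2)$ on $G$. Hence, uniformly in $a$ and $b$,
\[
\Lambda(\theta)\le F_0+C\eps e_q+O(\ell^2),\qquad F_0=r_0\bigl(\min(e_q,kT)-T\bigr)^+ .
\]
For the converse, fix $a$ and $qT>0$. On $\Omega_0\cap G$ the payments start at a time of order $1/q$. From then until time $q^{-2}$ we have $Z\ge h-O(\ell^2)$ and $\Gamma(X)\le0$. By (\ref{Y}), for small $q$ there is no ruin before $\min((1-C\eps)kT,q^{-2})$. So $\Lambda(\theta)\ge F_0-C\eps e_q-O(\ell^2)$.

Now $q\E F_0=r_0(e^{-qT}-e^{-kqT})$, and its maximum over $T$ is $(\mu_1/\delta_1)k^{-1/(k-1)}$. Apply Lemma \ref{red} and (\ref{free}), and let $\eps\downarrow0$. This gives
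\[
\frac{V_{\rm sl}(u)}{V(u)}\to\sup_{0<a<c_2}\frac{p_1}{\delta_1}\,k^{-1/(k-1)} .
\]
The factor $1/\delta_1$ is strictly decreasing in $a$. So is $k$, because $\mu_2/\mu_1+a^*=m(c_1-c_2)/\mu_1>0$. The function $k^{-1/(k-1)}$ is increasing in $k$. The supremum is therefore approached only as $a\downarrow0$, where $k\to k_0$. Since the upper bound was uniform in $a$, this also proves the statement about slopes. The limit is below $1$ because $\nu<0$ means $\delta_1>p_1$.
\end{proof}

As an illustration, take the parameters of \cite{CP}: exponential claims with $\alpha=2$, and $\lambda=1$, $c=(4,3)$. For $q=0.1$, condition (\ref{C1}) holds for every ratio (\ref{cp}) with $a\le1$, which includes all the ratios tabulated there. Here $a^*=-4/7$ and $k_0=25/4$, and Theorems \ref{T3} and \ref{T4} give the losses in Table 1. The conclusion $a\to0$ agrees with \cite[Tables 1 and 2]{CP}, where the best slope is the smallest one tried.

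\begin{center}
\begin{tabular}{|l||c|}
\hline
Class of strategies & Fraction of $V(u)$ lost\\
\hline\hline
fixed ratio & $0.0280\,\sqrt q$\\
linear, any slope & $0.0522\,\sqrt{q\log(1/q)}$\\
linear, slope $a=1$ & $0.0141\,\sqrt q\,\log(1/q)$\\
reflections (\ref{cp}) & $0.342$\\
\hline
\end{tabular}

\medskip
Table 1: Leading terms of the smallest loss as $q\downarrow0$, with rounded constants.
\end{center}

\section{Conclusions}\label{s6}

Under a fixed ratio the imbalance between the two companies cannot be controlled. Under the conditions of Theorem \ref{T1}, the best response is a single barrier whose height is a function of the imbalance, and it serves all initial reserves. For very unequal shares this can fail even with exponential claims.

For light-tailed claims and small $q$, the best strategy with a fixed ratio loses essentially the capital stranded by the imbalance, which is of order $q^{-1/2}$. A linear barrier turns a large imbalance into ruin. It must therefore hold more capital, which explains the logarithmic factors in Theorem \ref{T3}. None of the leading constants depends on the initial reserves.

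We have not found the exact range of ratios for which a barrier is optimal, and we have not proved that the barrier is continuous. Our asymptotic results for lines do not cover refraction slower than (L2) allows, or the borderline case $a^*=0$ of Theorem \ref{T4}. Heavy-tailed claims are also left open.

\end{document}
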